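# When Persuasion Cascades Never Wash Out: Lock-in under Newest-First Review Reading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persuasion cascade model of Xie, Zhong, Li and Lui, each consumer reads a random number of the latest reviews and is persuaded with probability γ. When that number is capped, the long-run average rating depends neither on early ratings nor on finitely many fake ones. We determine when this guarantee survives without the cap, for binary ratings and a symmetric S-shaped persuasion rule φ. If γφ′(0) ≤ 1, it holds for every reading distribution. If γφ′(0) > 1, there is a reading distribution under which an evenly split product *locks in*: with high probability, a finite burst of early ratings keeps the average away from zero forever. This includes smooth rules. For the majority rule, where the cascade is the Bramson–Kalikow model, we obtain lock-in although the probability of reading more than n reviews is at most $n^{-c\log\log\log n/\log\log n}$ for large n. In the original example it is at least of order 1/log n. The reading distributions in both lock-in results are specially constructed.

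## 1 INTRODUCTION

An average rating is useful only if it reflects the product rather than whoever rated first. This is not automatic, because reviewers read before they write. Xie et al. [17] modeled the resulting *persuasion cascade*. They proved that it reaches a consensus that no finite set of ratings can move. Their proof needs a cap on the number of reviews read. Two examples show what depends on it.

*Example 1 (Capped Reading).* Nobody reads more than fifty reviews. Sooner or later fifty consecutive consumers ignore what they read, and everything earlier is forgotten.

*Example 2 (Exhaustive Reading).* Everybody reads the whole history. The ratings then form a nonlinear urn, and early ratings can select its limit [13].

Between these extremes, each consumer reads finitely many recent reviews, and the number follows a fixed distribution with unbounded support. Any given review then reaches a vanishing share of later consumers. We ask: *(1) How strong must persuasion be for early ratings to matter forever? (2) How few thorough readers suffice?* For binary ratings, we prove the following.

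- **An exact threshold.** For a symmetric S-shaped rule φ, consensus holds for all reading distributions and all products if and only if γφ′(0) ≤ 1. To our knowledge, lock-in was not previously known in this model for any such rule with finite slope.
- **Almost polynomial tails.** Under the majority rule, at every strength γ ∈ (0,1), an evenly split product can lock in under a reading tail of $n^{-c\log\log\log n/\log\log n}$.
- **A jump in the quality estimate.** Under the reading distributions we construct, an arbitrarily small departure from an even split moves the long-run rating by a fixed amount.

Section 2 gives the model and Section 3 the results. Section 4 covers earlier work, Section 5 contains the proofs, and Section 6 concludes.

## 2 MODEL ON PRODUCT REVIEWS

### 2.1 Ratings under Persuasion

A product receives ratings $R_1,R_2,\ldots\in\{-1,1\}$, with running average $\bar R_i$. Intrinsic opinions are independent with mean $q\in(-1,1)$, the *intrinsic quality*. The product is *evenly split* if $q=0$.

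Each consumer independently draws $N\in\{0,1,2,\ldots\}$ with $\mathbb P[N=n]=\beta_n$. She reads the latest $N$ ratings, or all of them if there are fewer. If their average is $x$, her persuaded opinion has mean $\varphi(x)$. She posts it with probability $\gamma\in(0,1)$. Otherwise, or if she read nothing, she posts her intrinsic opinion. Thus, for $i\ge2$,

$$\mathbb E[R_i\mid R_1,\ldots,R_{i-1}]=(1-\gamma+\gamma\beta_0)q+\sum_{n\ge1}\gamma\beta_n\,\varphi\big(\text{average of the latest }\min(n,i-1)\text{ ratings}\big).\tag{1}$$

**Definition 1.** A rule $\varphi:[-1,1]\to[-1,1]$ is *S-shaped* if it is odd, continuous, nondecreasing, and concave on $[0,1]$. We allow $\varphi'(0)=\infty$. The *majority rule* is $\varphi=\operatorname{sign}$.

The herding rule used in the experiments of [17] is $\varphi(x)=x$.

### 2.2 Misbehaving Reviews

A fake rating overrides (1) at some index.

**Definition 2.** The cascade reaches *consensus* if there is a constant to which $\bar R_i$ converges almost surely whenever the fake ratings have density zero.

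**Definition 3.** For $q=0$, the cascade *locks in at level* $a>0$ if, for every $\varepsilon>0$, there is $L$ such that fixing $R_1=\cdots=R_L=1$ gives
$$\mathbb P[\bar R_i\ge a\text{ for all }i]\ge1-\varepsilon .$$

By symmetry, $L$ negative ratings then hold the average at or below $-a$. Honest consumers produce either opening with positive probability, so lock-in rules out consensus even without misbehavior.

## 3 ANALYZING THE PERSUASION CASCADE

### 3.1 Finite Systems

A *finite system* $\Sigma$ is a finite list of *levels* $(p_j,n_j)$, with weights $p_j\ge0$ and windows $n_j\ge1$. Its *state* is the string of the latest $\max_j n_j$ ratings. Let $U_t$ be independent and uniform on $[-1,1]$. The chain of $\Sigma$ under a predictable *field* $h_t$ is

$$X_t=\operatorname{sign}\Big(U_t+h_t+\sum_jp_j\,\varphi\Big(\frac{X_{t-1}+\cdots+X_{t-n_j}}{n_j}\Big)\Big).\tag{2}$$

We always have $|h_t|+\sum_jp_j\le\bar\gamma$ for a fixed $\bar\gamma<1$. When $q=0$ we take $\bar\gamma=(1+\gamma)/2$. All chains, including $R$, use the same $U_t$.

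Since φ is nondecreasing, ordered states and ordered fields give ordered chains. The *top* and *bottom* chains start from the all-plus and all-minus states. A time with $U_t>\bar\gamma$ is *forced*, and a run of $\max_jn_j$ forced times puts all chains in the same state.

At a constant field $h$ there is therefore a unique stationary chain, and it is a nondecreasing function of the noise. Its mean $\mu(h)$ is the *response* of $\Sigma$. The response is odd and smooth. Taking expectations in (2) shows that $\mu'\ge1$.

Write (1) as a field $h=(1-\gamma+\gamma\beta_0)q$ and a list of levels. Let $\Sigma_k$ consist of the levels up to $k$, let $\mu_k$ be its response, and put $T_k=\sum_{j>k}p_j$.

**Lemma 1.** *Let φ be S-shaped or the majority rule. The stationary chains of $\Sigma_k$ at fields $h\pm T_k$ converge monotonically to stationary ergodic solutions $Z^+\ge Z^-$ of (2) with all levels present. If fake ratings have density zero, then almost surely, for every $k$,*
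$$\mu_k(h-T_k)\le\liminf_i\bar R_i\le\limsup_i\bar R_i\le\mu_k(h+T_k).$$

### 3.2 The Critical Persuasion Strength

When $\gamma\varphi'(0)>1$, let $x^*$ be the positive solution of $\gamma\varphi(x)=x$.

**Theorem 1.** *Let φ be S-shaped.*

*(i) If $\gamma\varphi'(0)\le1$, the cascade reaches consensus for every reading distribution and every $q$.*

*(ii) If $\gamma\varphi'(0)>1$ and $0<a<x^*$, there is a reading distribution under which an evenly split product locks in at level $a$.*

**Remark.** For $\varphi(x)=\tanh(4x)$ the critical strength is 1/4. Part (i) is a contraction argument, and the substance is in part (ii). Long windows carry vanishing weight, so a rule of finite slope gives them vanishing direct feedback. The shorter windows must amplify it. The next two lemmas supply this amplification.

**Lemma 2.** *There is $C$, depending only on $\bar\gamma$, such that the stationary chain of any finite system at field $h$ satisfies, for all $n\ge2$,*
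$$\mathbb E\Big|\frac{X_1+\cdots+X_n}{n}-\mu(h)\Big|\le\frac{C\mu'(h)}{\log n}.$$

**Lemma 3.** *Let φ be S-shaped. Let $\Sigma$ have response $\mu$ and total weight $w$, and let $0<p\le\gamma-w$. Suppose that $\mu(p\varphi(x))>x$ on $(0,a]$. Fix $a'\in(0,a)$ and $\Lambda>0$. For all large $n$, adding the level $(p,n)$ gives a response $\tilde\mu$ with*
$$\tilde\mu(h)\ge\min(a',\Lambda h)\qquad\text{for }0\le h\le\gamma-w-p.$$

### 3.3 How Few Thorough Readers Suffice

**Theorem 2.** *Let φ be the majority rule and $0<a<\gamma<1$. There is a reading distribution under which an evenly split product locks in at level $a$ and, for all large $n$,*
$$\mathbb P[N>n]\le n^{-c\log\log\log n/\log\log n},$$
*where $c>0$ depends only on γ.*

**Remark.** In particular, $\mathbb E\exp((\log(1+N))^s)<\infty$ for every $s<1$. The idea is that a finite system flips rarely between a positive and a negative mood. We add a window only about $\log k$ times longer than a typical wrong mood. A constant-factor change in the length of that mood then changes the next flipping time by a power of $k$. Each level thus gains a factor of order $\log k$ in sensitivity and costs only a power of $k$ in time.

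The following definition carries the induction. It uses constants $\eta$ and $B$. Put $e_k=\eta/2-1/k$.

**Definition 4.** Consider a majority system with odd windows, the largest being $n$, together with:

- a number $d>0$ with $\sum_jp_j+4d\le\gamma$;
- a nonempty increasing set $\mathcal P$ of states, disjoint from $-\mathcal P$.

A field is *admissible* if it stays in $[-4d,4d]$. Let $\tau(h)$ be the mean time for the bottom chain to reach $\mathcal P$ at constant field $h$. These data form a *$k$-switch* if:

- **(S1)** From every state, under every admissible field, $\mathcal P\cup-\mathcal P$ is visited within $kn$ steps with probability at least 1/2.
- **(S2)** From every state in $\mathcal P$, at every constant admissible field, with probability at least $1-e_k$ the chain avoids $-\mathcal P$ for $2n$ steps and is then in the same state as the top chain.
- **(S3)** The top chain at field $-4d$ has $\mathbb EX_{k^4n}\ge\gamma(1-e_k)$.
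- **(S4)** $\tau(4d)\ge k^8n$, $\ \tau(d)\ge k^{20}\tau(2d)$, and $\tau(-4d)\le k^{Bk}$.

**Lemma 4.** *For $0<\eta\le1/32$ and $B\ge1$, there are $k$-switches with arbitrarily large $k$.*

**Lemma 5.** *There are $B\ge1$, $C'$ and $\eta_0\in(0,1/32]$, depending only on γ, such that the following holds for every $\eta\in(0,\eta_0]$ and all large $k$. Every $k$-switch, with response $\mu$, extends by one level $(p,m)$ to a $(k+1)$-switch with parameter $d'$, where*
$$d'\le \frac{C'd}{\log k},\qquad p+4d'\le4d,\qquad n<m\le k^{Bk},\qquad \mu(p)\ge\gamma(1-\eta).$$

### 3.4 Impact on Quality Estimation

**Corollary 1.** *Take a reading distribution constructed for Theorem 1(ii) or Theorem 2, and let fake ratings have density zero. Almost surely, $\liminf\bar R_i\ge a$ if $q>0$, and $\limsup\bar R_i\le-a$ if $q<0$.*

**Remark.** Two products of arbitrarily close quality can therefore end up with ratings at least $2a$ apart. Under capped reading, the long-run rating is continuous in $q$.

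## 4 RELATED WORK

Xie et al. [17] proved convergence under capped reading for arbitrary rules and rating scales. When consumers react to the whole history, multiple limits are classical for urns [13] and have been studied for ratings [16]. Baek et al. [1] showed that negative reviews persist under newest-first display, through their effect on purchases.

Without a cap, the cascade is a chain with complete connections. The theorem of Johansson and Öberg [15] gives a unique stationary law when $\sum_n\mathbb P[N>n]^2<\infty$; see also [2]. Bramson and Kalikow [5] found non-uniqueness for the majority rule. As noted in [3], the dependence on ratings older than $n$ in their example is at least of order $1/\log n$. Gallesco et al. [11] gave explicit conditions on its windows.

Berger, Hoffman and Sidoravicius [3] reached polynomial decay with a non-monotone rule on four symbols. They asked whether a monotone rule can do so. Theorem 2 comes within an iterated-logarithm factor in the exponent, using the original majority model. It does not reach a power law.

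Friedli [10] studied how smoothness of the rule at the origin affects the Bramson–Kalikow model. Dias and Friedli [6] proved that a rule which is Lipschitz at the origin restores uniqueness in the model of [3]. Theorem 1(ii) shows that the Bramson–Kalikow model behaves in the opposite way above an exact threshold.

Several of our tools are standard. Lemma 1 is the usual monotone construction [14], and Theorem 1(i) is a Dobrushin-type argument [7]. Lemma 2 applies the influence theorem of [4] in the manner of Friedgut and Kalai [9], with approximate shift invariance in place of symmetry. The change of measure in Lemma 3 follows the usual approach to metastability [8].

## 5 PROOFS OF LEMMAS AND THEOREMS

We use two known inequalities.

*Influence inequality* ([4, 9]; see [12, Section 4.5]). Let $A$ be an increasing event of finitely many independent uniform variables. Let $I_s$ be the probability that the other variables leave the occurrence of $A$ dependent on variable $s$. For an absolute $c>0$,
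$$\sum_sI_s\ge c\,\mathbb P[A](1-\mathbb P[A])\log\frac1{2\max_sI_s}.\tag{3}$$

*Entropy inequality.* If $Q[E]\ge1/2$, then
$$P[E]\ge\tfrac14\exp(-2\,\mathrm{KL}(Q\|P)).\tag{4}$$

### 5.1 The Threshold

**Proof of Lemma 1.** A chain of $\Sigma_{k+1}$ at field $h+T_{k+1}$ is a chain of $\Sigma_k$ under a field at most $h+T_k$. So the upper stationary chains decrease in $k$, and likewise the lower ones increase. The limits satisfy (2), since each window is finite and the weights are summable. They are ergodic because they are shift-equivariant functions of the noise.

At honest times, $R$ is a chain of $\Sigma_k$ under a field in $[h-T_k,h+T_k]$. It lies between the two stationary chains whenever the last $r$ times contain a sufficiently long forced run and no fake rating. The upper density of the remaining times tends to zero as $r\to\infty$. The ergodic theorem finishes the proof. □

**Proof of Lemma 2.** Let $\bar X$ be the average in the statement, let $A_y=\{\bar X>y\}$, and put
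$$I_s(y)=\mathbb P[A_y\mid U_s>\bar\gamma]-\mathbb P[A_y\mid U_s<-\bar\gamma].$$
This is the influence of $U_s$ on $A_y$. Raising the field at time $s$ by a small $\varepsilon$ has the same effect in law as moving mass $\varepsilon/2$ of $U_s$ from below $-\bar\gamma$ to above $\bar\gamma$. Hence
$$\mu'(h)=\tfrac12\sum_s\int_{-1}^1I_s(y)\,dy.$$
Forced runs screen off earlier noise, so influences decay geometrically into the past. This formula and (3) therefore pass from chains started at a finite time to the stationary chain.

Let $\varepsilon_y$ be the probability of the symmetric difference between $A_y$ and its shift by one step. A shift changes $\bar X$ by at most $2/n$, so $\int\varepsilon_y\,dy\le2/n$. By stationarity, $|I_s(y)-I_{s+1}(y)|\le C\varepsilon_y$.

Outside a set of $y$ of measure at most $2n^{-1/2}$, we have $\varepsilon_y\le n^{-1/2}$. Fix such a $y$. If some influence exceeds $n^{-1/8}$, then at least $cn^{3/8}$ influences exceed $n^{-1/8}/2$, and their sum is at least $cn^{1/4}$. Otherwise we apply (3). In both cases, for large $n$,
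$$\sum_sI_s(y)\ge c\,\mathbb P[A_y](1-\mathbb P[A_y])\log n.$$
For an independent copy $\bar X'$ of $\bar X$,
$$\mathbb E|\bar X-\mu(h)|\le\mathbb E|\bar X-\bar X'|=2\int\mathbb P[A_y](1-\mathbb P[A_y])\,dy\le\frac{C\mu'(h)}{\log n}+n^{-1/2}.$$
Since $\mu'\ge1$, enlarging $C$ absorbs the last term and the small values of $n$. □

**Proof of Lemma 3.** Let $\mathcal G(y,\theta)$ be the set of states in which, for every $j\le n$, the latest $j$ ratings sum to at least $jy-\theta n$.

*One round.* Suppose that the field is at least $h_0$, and that $f=h_0+p\varphi(y-2\theta)$ satisfies $\mu(f)\ge y$. We claim that $n$ steps lead from $\mathcal G(y,\theta)$ to $\mathcal G(\mu(f),\theta)$, except with probability exponentially small in $n$.

Run the chain $Y$ of $\Sigma$ at field $f$ from the same ratings. It is a fixed finite Markov chain. So, except with exponentially small probability, its sum over every interval $I\subset[1,n]$ is at least $|I|\mu(f)-\theta n$. On that event, induction on time shows that the average in the new window stays at least $y-2\theta$ and that the enlarged chain dominates $Y$. This proves the claim.

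*A stable set.* By continuity, choose $\theta_0<(a-a')/2$ with $\mu(p\varphi(a-2\theta_0))\ge a$, and put $\mathcal W=\mathcal G(a,\theta_0)$. There is $c_0>0$ such that, at every $h\ge0$, a round started in $\mathcal W$ ends outside it with probability at most $e^{-c_0n}$.

*A cheap route to it.* Fix a small $\varepsilon>0$. Choose $\theta\le\theta_0$ so that $p\varphi(y-2\theta)\ge p\varphi(y)-\varepsilon/2$ on $[0,a]$. Since $\mu'\ge1$,
$$\mu(\varepsilon+p\varphi(y-2\theta))\ge y+\varepsilon/2\qquad(0\le y\le a).$$
At field $h+\varepsilon$, therefore, $J=\lceil2/\varepsilon\rceil$ rounds lead from $\mathcal G(0,\theta)$ to $\mathcal W$ with probability at least 1/2. The relative entropy with respect to field $h$ is at most $C\varepsilon^2Jn$. For small enough $\varepsilon$, (4) shows that the same passage has probability at least $\frac14e^{-c_0n/2}$ at field $h$.

Let $\pi$ be the stationary law at field $h$. Over $J$ rounds, the flows into and out of $\mathcal W$ are equal. Hence, uniformly in $h\ge0$,
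$$\pi(\mathcal G(0,\theta)\setminus\mathcal W)\le4Je^{-c_0n/2}.\tag{5}$$

*Conclusion.* Suppose that $h\ge0$, $\tilde\mu(h)\le a'$ and $\tilde\mu'(h)\le\Lambda$. Apply Lemma 2 to a grid of $O(1/\theta)$ lengths between $\theta n/4$ and $n$. Since $0\le\tilde\mu(h)\le a'<a-\theta_0$, we get $\pi(\mathcal G(0,\theta))=1-o(1)$ and $\pi(\mathcal W)=o(1)$, uniformly in such $h$. This contradicts (5) for large $n$.

So $\tilde\mu'>\Lambda$ wherever $h\ge0$ and $\tilde\mu\le a'$. Since $\tilde\mu(0)=0$, the lemma follows. □

**Proof of Theorem 1.** (i) Put $\Delta=\mathbb E[Z_0^+-Z_0^-]$, and let $\bar Z_n^\pm$ be averages over a common window of length $n$. By (2),
$$\Delta=\sum_{n\ge1}\gamma\beta_n\,\mathbb E[\varphi(\bar Z_n^+)-\varphi(\bar Z_n^-)].$$
The function $\gamma\varphi$ is 1-Lipschitz, so the $n$th term is at most $\beta_n\Delta$.

Suppose that $\Delta>0$. With positive probability, a disagreement is followed by $n-1$ forced times. The two averages are then $1$ and $1-2/n$, and $\varphi(1)-\varphi(1-2/n)\le2/n$. Since $\gamma<1$, the bound on the $n$th term is strict whenever $\beta_n>0$. This is a contradiction. So $\Delta=0$, and Lemma 1 gives consensus.

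(ii) Choose $\delta>0$ and $x^*>a_0>a_1>\cdots>a+4\delta$. Choose $p_1<\gamma$ with $p_1\varphi(a_0)>a_0$. By concavity, $p_1\varphi(x)>x$ on $(0,a_0]$. For $k\ge2$ put
$$p_k=\frac{\gamma-p_1}{k(k-1)},\qquad\text{so that}\qquad T_k=(k-1)p_k.$$
We choose increasing windows $n_k$ successively and set $\beta_{n_k}=p_k/\gamma$. By Lemma 3, every sufficiently large $n_k$ gives
$$\mu_k(h)\ge\min(a_k,2h/p_{k+1})\qquad(0\le h\le T_k).\tag{6}$$
For $k=1$, the hypothesis of that lemma holds for the empty system, whose response is $h$. For the next level, (6) and $\varphi(x)\ge x$ give the hypothesis on $(0,a_k)$.

By the mean value theorem, some $f_k\in[p_{k+1},2p_{k+1}]$ has $\mu_k'(f_k)\le1/p_{k+1}$. Let $W^k$ be the stationary chain of $\Sigma_k$ at field $f_k$. Its mean is at least $a_k$. Take $n_k$ so large that, with probability at least $1-2^{-k}$, both of the following hold:

- The average of $W_1^k,\ldots,W_t^k$ is at least $a+2\delta$ for every $t\ge n_k$.
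- The interval $[1,\delta n_k]$ contains a run of $n_{k-1}$ forced times, where $n_0=1$.

To obtain the first, apply Lemma 2 to blocks of length $\lfloor\sqrt{n_k}\rfloor$. Then apply the maximal ergodic inequality to the absolute deviations of the block averages from their mean.

Choose $k_0$ such that $T_k\varphi(a)\ge4p_k$ for all $k\ge k_0$, and fix the first $L=n_{k_0}$ ratings to be 1. With probability at least $1-2^{1-k_0}$, both events hold for every $k\ge k_0$. In that case we prove $\bar R_t\ge a$ by induction on $t$.

Let $n_k<t\le n_{k+1}$ with $k\ge k_0$. Up to time $t$, all levels above $k$ read the whole history, whose average is at least $a$. At honest times, $R$ is thus a chain of $\Sigma_{k-1}$ under a field at least $T_k\varphi(a)-p_k\ge3p_k$. The field of $W^k$ on $\Sigma_{k-1}$ is at most $p_k+f_k\le3p_k$. Hence $R\ge W^k$ from the forced run up to time $t$, and $\bar R_t\ge(a+2\delta)-2\delta=a$.

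Since $k_0$ can be arbitrarily large, the cascade locks in. □

### 5.2 The Majority Rule

Here $c$ and $C$ depend only on γ. Durations are rounded to integers where needed.

**Proof of Lemma 4.** Fix a small $d\le\gamma\eta/32$. Use one level $(p,n)$ with $p=\gamma-4d$, let $n\to\infty$ through odd values, and put $k=\lceil\exp(d^{3/2}n)\rceil$. Let $\mathcal P$ consist of the states in which, for every $j\le n$, the latest $j$ ratings sum to at least $\gamma(j-\eta n)$.

While the window sum is positive, the ratings at field $h$ are independent with mean $p+h\ge\gamma(1-\eta/4)$. Hoeffding's inequality gives (S2).

Put $I(x)=-\frac12\log(1-x^2)$. A sum of $n$ independent ratings of mean $x>0$ is negative with probability at most $e^{-nI(x)}$. For small $d$, a union bound gives (S3). It also gives the lower bound in
$$\log\tau(h)=nI(p-h)+o(n).\tag{7}$$

For the upper bound, note that the chain dominates independent ratings of mean $h-p$. With probability $\exp(-n(I(p-h)+O(\theta)+o(1)))$, the first $n$ of these have all partial sums $o(n)$ and the next $\theta n$ are positive. From such a state, with probability $1-o(1)$, the window sum stays positive for $n$ steps and the chain reaches $\mathcal P$. Monotonicity and $\theta\downarrow0$ prove (7). Since $I(p-d)-I(p-2d)\ge cd$, (S4) holds for small $d$ and large $n$.

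For (S1), define a comparison law with three stages: $n$ steps at field zero, then $d^2n$ ratings equal to the current majority, then $n$ steps at field zero. Its relative entropy with respect to the true law is at most $Cd^2n$.

Under the comparison law, the following holds with probability $1-o(1)$. Every interval of length $j$ in the first stage has absolute sum at most $pj+o(n)$. The second stage therefore creates a majority margin of at least $(1-p)d^2n-o(n)$. The majority persists through the third stage, which ends in $\mathcal P\cup-\mathcal P$.

By (4), the true chain reaches that set within $3n$ steps with probability at least $\frac14e^{-Cd^2n}$. For small $d$, repeating $k/3$ times proves (S1). □

**Proof of Lemma 5.** Put $\ell=k^4n$, $H=\exp(k^{3/2})$ and $K=A\log k$. The constants $A$ and $\lambda\ge2$ are fixed in Step 6. An event is *negligible* if its probability is $O(e^{-k^2})$. The function $\tau$ is continuous and nonincreasing. Every statement below has a mirror image with signs reversed.

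*Step 1: Consequences of being a switch.* All fields in this step are admissible.

**(a)** At field $h$, every chain reaches $\mathcal P$ within $2\tau(h)$ steps with probability at least 1/2. The bottom chain reaches it within $t$ steps with probability at most $t/\tau(h)$. Both statements follow from monotonicity, the second by restarting every $t$ steps. By (S2), the top and bottom chains at field $h$ or $-h$ merge within $3\tau(h)$ steps with probability at least 1/4.

**(b)** Start in $\mathcal P$ under a field at least $-h$. With probability at least $ce^{-Ct/\tau(h)}$, the chain is in $\mathcal P$ at some time after $t$ without having visited $-\mathcal P$.

It suffices to treat the constant field $-h$. By (S1), (S2) and (a), with probability at least 1/2 the chain returns to $\mathcal P$ between times $\tau(h)/20$ and $\tau(h)/10$ while avoiding $-\mathcal P$. Iterating proves (b).

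**(c)** Let $k^8n\le m\le H$. For any start and any field, the following hold up to time $H$, outside a negligible event:

- Every $\ell$ consecutive steps contain a visit to $\mathcal P\cup-\mathcal P$.
- Every interval $I$ with $|I|\le m$ has absolute sum at most $\gamma(|I|+\eta m)$.
- If the chain avoids $-\mathcal P$ during such an interval, its sum is at least $\gamma(|I|-\eta m)$.

The first two follow from (S1) and Azuma's inequality. For the third, let $Y_t$ be the rating at time $t$ of the top chain at field $-4d$ started at time $t-\ell$. Split $[t-\ell,t]$ into rounds of $(k+2)n$ steps. By (S1) and (S2), in each round, with conditional probability at least 1/4, the chain either visits $-\mathcal P$ or comes to dominate a freshly started top chain at field $-4d$. The latter implies $X_t\ge Y_t$. Thus
$$\mathbb P[X\text{ avoids }-\mathcal P\text{ on }[t-\ell,t],\ X_t<Y_t]\le e^{-ck^3}.\tag{8}$$
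The sequence $Y$ is $\ell$-dependent, with mean at least $\gamma(1-\eta/2)$. Its sum over $I$ falls $\gamma\eta m/4$ below its mean with probability at most $\exp(-c\eta^2m/\ell)$. Discard the first $\ell$ terms of $I$ and take a union bound over intervals. This proves (c).

**(d)** By (8), (a) and (S3), the top chain at field $h$ satisfies
$$\mathbb EX_t\ge\gamma(1-e_k)-2t/\tau(-h)-e^{-k^2}.$$

*Step 2: Choosing the new level.* We find $y\ge d$ and $0<d'\le C'd/\log k$ such that $y+6d'\le4d$ and
$$\tau(y)\le k^{-10}\tau(d),\qquad\tau(y+d')=\tau(y)/\lambda,\qquad\tau(y+6d')\ge\tau(y)/\lambda^{12}.\tag{9}$$

By (S4), the part of $[d,2d]$ where $\tau\le k^{-10}\tau(d)$ contains $J=\lfloor10\log k/\log\lambda\rfloor$ consecutive intervals, on each of which $\tau$ falls by the factor $\lambda$. Let $[y,y+d']$ be the shortest, so that $d'\le d/J$.

If the last condition in (9) fails, then $[y,y+6d']$ contains twelve such intervals. Move to one of length at most $d'/2$ and repeat. All points examined lie in $[d,2d+12d/J]$. The procedure stops because $\log\tau$ is uniformly continuous.

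Put $p=y+2d'$ and $b=\tau(y+d')$, and let $m$ be the least odd integer above $Kb$. Then
$$0\le p-4d',\qquad p+4d'\le4d,\qquad k^8n\le m\le k^{-9}\tau(0),\qquad\frac{m}{\tau(p+4d')}\le2\lambda^{11}K.\tag{10}$$
At field $p$, the top and bottom chains merge by time $m$ with probability $1-o(1)$, by (a). So (d) gives $\mu(p)\ge\gamma(1-\eta)$.

Let $\mathcal P'$ consist of the states whose latest $n$ ratings lie in $\mathcal P$ and whose latest $j$ ratings sum to at least $\gamma(j-\eta m)$ for every $j\le m$. Call the sum of the latest $m$ ratings the *$m$-sum*.

A chain of the enlarged system under a field $|h_t|\le4d'$ is a chain of the old system under the admissible field $h_t\pm p$, with the sign of the $m$-sum. So (c) applies to it. Outside a negligible event, this gives:

**(e)** A chain that avoids $-\mathcal P$ for $2m$ steps visits $\mathcal P'$. A chain started in $\mathcal P'$ keeps a positive $m$-sum as long as it avoids $-\mathcal P$.

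*Step 3: Properties (S2) and (S3).* While its $m$-sum is positive, the enlarged chain at field $h$ equals the old chain at field $h+p\ge0$. Consider the old chains started from a state of $\mathcal P'$ and from the top. With probability at least $1-e_k-2m/\tau(0)$, they merge within $2n$ steps and avoid $-\mathcal P$ for $2m$ steps. By (e) and (10), (S2) holds with error $e_k+O(k^{-9})\le e_{k+1}$.

Likewise, the enlarged top chain equals the old one up to time $(k+1)^4m$, except with probability $O(k^{-5})$. Now (d) gives (S3).

*Step 4: Property (S1).* Put $r=\lceil3\eta m\rceil$, and let $V_t$ be the sum of the latest $m-r$ ratings. Call $t\in[m,3m]$ *favorable* if, for some sign $\sigma$, the chain is in $\sigma\mathcal P$ and $\sigma V_t\ge-2\ell$.

Work outside the negligible event of (c). If the chain avoids one of $\mathcal P$ and $-\mathcal P$ on $[m,3m]$, it visits $\mathcal P'\cup-\mathcal P'$ by (e). Otherwise it visits both at two times at most $\ell$ apart. Between them $V$ changes by at most $2\ell$, so one of the two times is favorable.

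Let $t$ be the first favorable time, say with $\sigma=1$. Suppose that the chain avoids $-\mathcal P$ on $[t,s]$, where $t+r\le s\le t+m$. By (c), its $m$-sum at time $s$ is at least
$$-2\ell-\gamma(s-t-r+\eta m)+\gamma(s-t-\eta m)\ge\gamma\eta m-2\ell>0.\tag{11}$$
For $s>t+m$, positivity follows directly from (c).

By (b) and (10), with probability at least $c\exp(-C\eta\lambda^{11}K)$, the chain returns to $\mathcal P$ after time $t+r$ without visiting $-\mathcal P$. From the first such return, run the old chain at field zero. It avoids $-\mathcal P$ for $2m$ steps with probability at least 1/2. By (11) and induction on time, the enlarged chain then keeps a positive $m$-sum and dominates it. So the enlarged chain visits $\mathcal P'$.

Thus $\mathcal P'\cup-\mathcal P'$ is visited within $6m$ steps with probability at least $ck^{-C\eta\lambda^{11}A}$. For $\eta_0$ small in terms of $\lambda$ and $A$, this exceeds $k^{-1/2}$. Repeating $k/6$ times proves (S1).

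*Step 5: The new flipping time $\tau'$.* At field $h$, the old system feels a field at least $h-p$. Use (a) to reach $\mathcal P$, then (b) and (e) to reach $\mathcal P'$, and repeat after each failure. This gives
$$\tau'(h)\le C\,\tau(h-p)\exp\big(Cm/\tau(p-h)\big)\qquad(|h|\le4d').\tag{12}$$

The enlarged bottom chain equals the old one at field $h-p\le0$ until its $m$-sum turns positive. By (e), that requires a visit to $\mathcal P$. So (a) and (10) give
$$\tau'(4d')\ge\tau(0)/5\ge(k+1)^8m.\tag{13}$$

We need a sharper lower bound at $h=d'$. Put $b^*=\tau(d'-p)\ge\tau(0)$. We claim that
$$\tau'(d')\ge c\,k^{-3}b^*e^{cK}.\tag{14}$$
Let $X$ be the old bottom chain at field $d'-p$. Divide time into cells of length $b_1=\lceil96b/\gamma\rceil$.

First, $X$ visits $\mathcal P$ in a given cell with probability at most $k^3b/b^*$. Indeed, by (a), it agrees there with the bottom chain restarted $k^2b$ steps earlier, except with probability $e^{-ck^2}$. The hitting bound in (a) applies to the restarted chain, and directly to $X$ for early cells.

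Second, the top chain run for one cell has expected sum at most $-\gamma b_1/2$. Indeed, by (d) the bottom chain has mean at most $-3\gamma/4$ throughout the cell, and by (a) the two merge within $12b$ steps on average. Restarting from the top in each cell bounds the cell sums of $X$ by independent variables. Call a cell *bad* if, for some $j\ge m/(4b_1)$, the next $j$ cells have total sum at least $-\gamma jb_1/4$. By Hoeffding's inequality, a cell is bad with probability at most $Ce^{-cK}$, conditionally on the history to its end.

Now suppose that the $m$-sum of $X$ is positive at some time before $H$, and that (c) holds. Then the window contains a visit to $\mathcal P$. Let $m_1$ ratings of the window precede the first such visit. They sum to at most $-\gamma(m_1-\eta m)$. The remaining ratings therefore sum to at least $\gamma(m_1-\eta m)$, and by (c) there are at least $(1/2-\eta)m$ of them. Removing two partial cells leaves at least $m/4$ ratings, with sum at least
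$$-\gamma\eta m-2b_1\ge-\gamma m/16.$$
So the cell containing that visit is bad.

Hence the $m$-sum turns positive by time $t\le H$ with probability at most
$$C(t/b_1+1)(k^3b/b^*)e^{-cK}+O(e^{-k^2}).$$
Reaching $\mathcal P'$ requires a positive $m$-sum, so (14) follows.

*Step 6: Fixing the constants.* The constants in (12) and (14) depend only on γ. By (9), (12) and monotonicity, $\tau'(2d')\le Cb^*e^{2CK/\lambda}$. Choose $\lambda$ so that $2C/\lambda\le c/2$, and then $A$ so that $cA/2\ge24$. With (14), this gives $\tau'(d')\ge(k+1)^{20}\tau'(2d')$.

By (10) and (12), $\tau'(-4d')\le k^B\tau(-4d)$ for $B=2C\lambda^{11}A+1$. Together with (13), this proves (S4). Finally choose $\eta_0$ as Step 4 requires. □

**Proof of Theorem 2.** Choose $\eta\le\eta_0$ with $\gamma(1-\eta)>a$. Start from Lemma 4 with a large $k_0$ and iterate Lemma 5. This yields levels $(p_k,n_k)$ and parameters $d_k$ for $k\ge k_0$. Put $\beta_{n_k}=p_k/\gamma$, and give the remaining mass to $\beta_0$.

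We have $p_{k+1}\le T_k\le4d_k$, so $\mu_k(T_k)\ge\gamma(1-\eta)$. By Lemma 1, $Z^+$ is ergodic with mean greater than $a$. Choose $L$ so that, with probability at least $1-\varepsilon$, the average of $Z_1^+,\ldots,Z_t^+$ is at least $a$ for all $t\ge L$.

On this event, fixing the first $L$ ratings to be 1 gives $R_t\ge Z_t^+$ for all $t$, by induction. Windows that fit inside the history are ordered. Longer windows see a positive average of $R$, so they contribute the maximal value 1. This proves lock-in.

For the tail, let $n_k\le n<n_{k+1}$ with $k$ large. Then
$$\mathbb P[N>n]\le4d_k/\gamma\le\exp(-\tfrac12k\log\log k).$$
Since $n<k^{Bk}$, we have $k\ge\log n/(B\log\log n)$. The stated bound follows with $c=1/(4B)$. □

**Proof of Corollary 1.** Both constructions satisfy $\mu_k(T_k)\ge a$. If $q>0$, the field $h$ is positive, so $h-T_k\ge T_k$ for large $k$. Lemma 1 gives $\liminf\bar R_i\ge a$. The case $q<0$ is symmetric. □

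## 6 CONCLUSION

For binary ratings and symmetric S-shaped persuasion, newest-first reading guarantees consensus under every reading distribution exactly when $\gamma\varphi'(0)\le1$. Above this threshold, finitely many early or fake ratings can bias an evenly split product forever. Under majority persuasion, this can happen with an almost polynomial reading tail.

Our reading distributions have widely spaced windows, and we do not claim that they describe real platforms. Theorem 1(ii) gives no tail bound. We also do not decide whether the majority rule can lock in under a power-law tail.
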